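# Sub-Nyquist SAR with a Fixed Sampler: A Two-Thirds Law and the Diversity Gain of Independent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sub-Nyquist synthetic aperture radar (SAR) can apply the same $m$-sample measurement to every pulse, or change it from pulse to pulse. This paper determines what the first option can achieve, up to logarithmic factors. We use the far-field spotlight model, with a fixed, smoothly tapered band and aperture and with pulses at the Nyquist density. One random choice of $m$ frequencies gives a restricted isometry property for all scenes of about $m^{3/2}$ separated targets, and stable $\ell_1$ recovery on a resolvable grid. Conversely, if the scene radius exceeds $m$ by a polylogarithmic factor, every fixed linear sampler nearly annihilates some scene of about $m^{3/2}$ targets. Thus $s$ targets require about $s^{2/3}$ samples per pulse, and independent measurements over $N_a$ pulses raise the recoverable sparsity by the factor $N_a/\sqrt m$. In dimension $d$, the exponent $3/2$ becomes $(d+1)/2$. When range migration is neglected, any single-pulse restricted isometry of order $K$ yields one of order about $K^{(d+1)/2}$ for the whole image.

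**Keywords:** synthetic aperture radar; compressive sampling; restricted isometry property; diversity gain; stochastic localization

## 1. Introduction

The data rate of a synthetic aperture radar (SAR) grows with its bandwidth. Compressive sensing lowers this rate for sparse scenes by taking only a few linear measurements of each echo. Architectures for this purpose include quadrature compressive sampling (QuadCS) [2], Xampling [3] and the random demodulator [4]. Over $N_a$ pulses they produce

$$\mathbf y_l^{cs}=\Phi_l\mathbf y_l+\mathbf n_l,\qquad l=1,\dots,N_a, \tag{1}$$

where each $\Phi_l$ has $m$ rows. The simplest receiver uses a *fixed sampler*, $\Phi_1=\dots=\Phi_{N_a}$.

Yang, Chen, Chen and Xi [1] proposed independent chipping sequences for different pulses. They gave sufficient conditions for the restricted isometry property (RIP) with equal and with independent sequences. The two conditions differ by a factor $N_a$, which they called the diversity gain. A comparison of sufficient conditions, however, leaves the underlying question open: how many targets can a fixed sampler recover?

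Existing theory suggests about $m$. The bounds for random Fourier sampling [5,6], applied pulse by pulse, need $m\gtrsim s$ for $s$ targets. So does the bound of Eftekhari et al. [7] for repeated blocks when some target has a rank-one echo, as a target at the scene center does. Bigot, Boyer and Weiss [8] proved that at least $\min(2s,\sqrt N)$ parallel lines of an $N$-point two-dimensional Fourier grid are necessary. They suggested that this might indicate a general weakness of block sampling.

In SAR, a fixed frequency traces a circular arc in the Fourier plane, and the curvature changes the exponent. For a fixed, smoothly tapered band and aperture in dimension $d$, we prove the following, up to logarithmic factors.

- Random frequencies give the RIP of order $m^{(d+1)/2}$ (Theorem 1 and Corollary 1). The underlying inequality holds for all scenes in a given ball, without a grid or a separation assumption.
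- Without range migration, every single-pulse RIP matrix enjoys the same improvement (Theorem 2).
- No fixed linear sampler of polynomially bounded norm does better, once the scene is large enough (Theorem 3).

The exponent is predicted by the Stein–Tomas theorem [9,10], which bounds the energy that $s$ separated targets place on one sphere by $Cs^{2/(d+1)}\|x\|_2^2$. Our converse adapts Knapp's example from that theory. The difficulty is uniformity over scenes. The sampler contains only $m\ll s$ random numbers, too few for a union bound over supports.

We use the randomness only in one dimension. For each scene we then construct, deterministically, a family of beams in which the range profiles are compressible on average. The construction is a discrete form of Eldan's stochastic localization [11], and it plays the role of the cutting lemma of Chazelle and Friedman [12]. We pass from geometry to beams with a Wigner-type form related to those in [13,14]. To our knowledge, no uniform guarantee with this exponent was previously known.

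Section 2 gives the model, and Section 3 describes the samplers. Section 4 introduces the adapted beams. Section 5 contains the main results, and Section 6 concludes. The proofs are in Appendix A.

### Notation

The constants $C,c>0$ may change from line to line. They depend only on the dimension, band, aperture, tapers and grid spacings. The scene radius is $n\ge3$. For $0<\delta\le1/2$ we put

$$\Lambda=\delta^{-1}\log n .$$

A quantity is *negligible* if it is $O(n^{-J})$ for every fixed $J$, uniformly in the other variables. For a measure $P$ on $\mathbb R$, $\|P\|$ is its total variation and $\hat P(k)=\int e^{\mathrm ik\rho}dP(\rho)$.

## 2. SAR Imaging and Sub-Nyquist SAR Model

### 2.1. SAR Imaging

Let $d\ge2$ and $\nu=d-1$. Ordinary SAR has $d=2$, and a planar aperture has $d=3$. A target $u=(c_u,r_u)\in\mathbb R^\nu\times\mathbb R$ has cross-range $c_u$ and range $r_u$. A *scene* is a finite sum $x=\sum_ux_u\delta_u$ with $|u|\le n$, and $\|x\|_p$ is the $\ell_p$ norm of its amplitudes. The look directions are

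$$\omega(t)=(t,\psi(t)),\qquad \psi(t)=\sqrt{1-|t|^2},\qquad |t|\le\beta<1 .$$

In the far-field spotlight model [15], with timing referred to the scene center, the echo at wavenumber $k\in I=[k_-,k_+]\subset(0,\infty)$ is

$$Y_x(k,t)=S(k)\,a(t)\sum_u x_ue^{\mathrm ik\,u\cdot\omega(t)} . \tag{2}$$

The pulse spectrum $S$ is supported in $I$, and the aperture taper $a$ is supported in $\{|t|\le\beta\}$. We assume that both are Gevrey of order two, meaning that their derivatives of order $l$ are bounded by $C^{l+1}l!^2$. The full-rate data are $Dx=Y_x\in L^2(dk\,dt)$.

Some statements concern scenes on a grid $\ell_c\mathbb Z^\nu\times\ell_r\mathbb Z$ and use one of the following conditions.

- **(G1)** $\|Dx\|\ge c\|x\|_2$ for all scenes on the grid.
- **(G2)** $2\pi/\ell_c>k_+\beta$, $a(0)\ne0$, and $S$ has no zero on some closed interval longer than $2\pi/\ell_r$.

The conditions are compatible. For example, let $d=2$, let both tapers be nonzero inside their stated supports, and take $k_+\beta<2\pi/\ell_c<2k_-\beta$ and $2\pi/\ell_r<|I|$. Then the observed sector contains a compact fundamental domain of the dual lattice, and Parseval's identity gives (G1).

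### 2.2. Sub-Nyquist SAR

A fixed sampler is a bounded linear map $\Phi:C(I)\to\mathbb C^m$. Its sensing operator is

$$(Ax)(t)=\Phi Y_x(\cdot,t),\qquad \|Ax\|^2=\int\|\Phi Y_x(\cdot,t)\|_2^2\,dt .$$

We write integrals over $t$ for convenience. In Theorems 1 and 2 they may be replaced by Riemann sums over pulses in $\ell_t\mathbb Z^\nu$, where $\ell_t\le c/n$. Indeed, by Poisson's formula the difference is a combination of the sums

$$\sum_{0\ne\xi\in2\pi\ell_t^{-1}\mathbb Z^\nu}\int|a(t)|^2e^{\mathrm i(k(u-v)\cdot\omega(t)-\xi\cdot t)}dt ,$$

with coefficients of total size $C\|x\|_1^2$. Each phase has gradient at least $|\xi|/2$, so these sums are negligible.

## 3. Fixed Samplers and Their Single-Pulse Properties

### 3.1. Sampling at Random Frequencies

Draw $k_1,\dots,k_m$ independently and uniformly from $I$, once for all pulses, and set

$$\Phi f=\sqrt{|I|/m}\,\big(f(k_1),\dots,f(k_m)\big). \tag{3}$$

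This is an idealized Xampling or stepped-frequency receiver. We need only the following consequence of known results.

**Lemma 1.** *Let $\Lambda^C\le m\le n$, $\delta\le c$ and $K=m/\Lambda^4$. With probability at least $1-1/n$, every measure $P$ supported in $[-n^{2d+8},n^{2d+8}]$ satisfies*

$$\Big|\|\Phi\hat P\|_2^2-\|\hat P\|_{L^2(I)}^2\Big|\le C\delta\Big(\|\hat P\|_{L^2(I)}^2+\frac{\|P\|^2}{K}\Big). \tag{4}$$

**Proof.** See Appendix A.1. □

### 3.2. General Samplers without Range Migration

QuadCS mixes different frequencies. We treat such samplers in the narrowband model, which keeps the range-dependent azimuth phase but neglects migration between range bins. Fix $k_0\in I$, and let all $r_u$ lie in $\ell_r\mathbb Z$. The range-compressed echo is the vector $Z_x(t)$ with entries

$$Z_{x,r}(t)=a(t)\sum_{u:\,r_u=r}x_ue^{\mathrm ik_0u\cdot\omega(t)},\qquad |r|\le n. \tag{5}$$

The receiver records $\Psi Z_x(t)$, where the fixed matrix $\Psi$ includes the pulse and the sampler.

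### 3.3. Remarks

A fixed $\Psi$ commutes with the azimuth Fourier transform, so $t$ in (5) may also be read as a Doppler variable. Then (5) corresponds to the chirp scaling model of [1], with the migration terms removed and a smooth antenna pattern. If the range bins are mapped to tones, the random demodulator, on which QuadCS is built, has the RIP of order $m/\log^Cn$ with high probability [4] (Theorem 16).

## 4. Scene-Adapted Beams

A *beam* $\iota$ consists of a window $\chi_\iota$ and a focus $w_\iota\in\mathbb R^d$. At wavenumber $k$ it is the function

$$\varphi_\iota^k(t)=\chi_\iota(t)\,e^{\mathrm ik\,w_\iota\cdot\omega(t)} .$$

The next lemma is the main tool. Its beams are used only in the analysis, so they may depend on the scene.

**Lemma 2.** *Suppose that $\Lambda^{12d}\le n$ and $n\ge C$. For every scene $x$ there are a measure $\mathsf M$ on beams, of mass at most $n^C$, and complex measures $\mu_{\iota,u}$ on $\mathbb R$ with the following properties.*

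*(i) For all $k\in I$ and all $f\in H^1(\mathbb R^\nu)$ supported in $\{|t|\le\beta\}$,*

$$\Big|k^\nu\!\int|\langle f,\varphi_\iota^k\rangle|^2d\mathsf M-\|f\|_2^2\Big|\le\Lambda^{-1}\|f\|_2^2+Cn^{-d-3}\|f\|_{H^1}^2 .$$

*(ii) For $k\in I$, the difference $\langle a\,e^{\mathrm ik\,u\cdot\omega},\varphi_\iota^k\rangle-\hat\mu_{\iota,u}(k)$ is negligible. The measure $\mu_{\iota,u}$ is supported in $|\rho|\le\min(|u-w_\iota|,n^{2d+7})$, and*

$$\|\mu_{\iota,u}\|\le\Lambda^C(1+|u-w_\iota|)^{-\nu/4}.$$

*(iii) The beams meet few targets, in the sense that*

$$\int\Big(\sum_{u:\,\mu_{\iota,u}\neq0}|x_u|\Big)^2d\mathsf M\le\Lambda^C\|x\|_1^2 .$$

**Proof.** See Appendices A.2 and A.3. □

Part (i) says that the beams preserve energy. Targets within distance $K$ of a focus occupy only $O(K)$ range cells of that beam. By (ii) and (iii), the remaining targets contribute at most $\Lambda^CK^{-\nu/2}\|x\|_1^2$ to the integrated squared $\ell_1$ norm of the range profiles. The factor $K^{-\nu/2}$ is the gain from curvature.

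## 5. Restricted Isometry Property (RIP) Analysis

**Theorem 1.** *Let $1\le m\le n$, and let $\Phi$ be the random sampler (3). With probability at least $1-1/n$, all scenes satisfy*

$$\Big|\|Ax\|^2-\|Dx\|^2\Big|\le\delta\|Dx\|^2+\frac{\Lambda^C}{m^{(d+1)/2}}\|x\|_1^2 . \tag{6}$$

**Proof.** See Appendix A.4. □

Applying (4) to each pulse separately would give only $m$ in the denominator. The proof of (6) is deterministic once (4) holds.

**Corollary 1.** *Let $1\le s\le m^{(d+1)/2}/\Lambda^C$. On the event of Theorem 1, the following hold.*

*(a) For any fixed minimum separation, every separated scene of at most $s$ targets satisfies $\big|\|Ax\|^2-\|Dx\|^2\big|\le C\delta\|x\|_2^2$. Here $C$ also depends on the separation.*

*(b) Assume (G1). Let $x$ be any scene on the grid, and let $\|y-Ax\|\le\epsilon$. Let $x^\#$ minimize $\|x'\|_1$ over scenes on the grid with $\|Ax'-y\|\le\epsilon$. Then*

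$$\|x-x^\#\|_2\le\frac{\sigma_s(x)_1}{\sqrt s}+C\epsilon, \tag{7}$$

*where $\sigma_s(x)_1$ is the best $s$-term approximation error in $\ell_1$.*

**Proof.** See Appendix A.4. □

The next theorem applies to equal chipping sequences, and to any other matrix with a single-pulse RIP.

**Theorem 2.** *In the model (5), suppose that $\Psi$ has restricted isometry constant at most $\delta$ at order $K$, where $K\ge2$ is at most the number of range bins. Then all scenes with ranges in $\ell_r\mathbb Z$ satisfy*

$$\Big|\int\|\Psi Z_x\|_2^2\,dt-\int\|Z_x\|_2^2\,dt\Big|\le C\delta\int\|Z_x\|_2^2\,dt+\frac{\Lambda^C}{K^{(d+1)/2}}\|x\|_1^2 .$$

**Proof.** See Appendix A.5. □

The exponent cannot be improved by a different design or by additional pulses.

**Theorem 3.** *Assume (G2). Let $\Phi:C(I)\to\mathbb C^m$ be any bounded linear map, and let $J\ge C\log(2m)$ be an integer with $n\ge CJ^2m$. There is a scene on the grid, with at most $CJ^{2d}m^{(d+1)/2}$ targets, such that*

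$$\|x\|_2=1,\qquad\|Dx\|\ge c,\qquad\sup_t\|\Phi Y_x(\cdot,t)\|_2\le e^{-J}\|\Phi\| .$$

*The same holds in the model (5), with $Z_x$ in place of $Y_x$ and any $m$-row matrix $\Psi$ in place of $\Phi$.*

**Proof.** See Appendix A.6. □

**Corollary 2.** *Let $d=2$, and assume (G1) and (G2). Place $N_a\asymp n$ pulses as in Section 2.2, and let $\log^Cn\le m\le n/\log^Cn$ with $n$ large. Consider receivers that take at most $m$ samples per pulse, with samplers of norm at most $n$. Let $s^*$ be the largest $s$ for which some receiver and decoder achieve (7) for all scenes on the grid. Then*

$$\frac{m^{3/2}}{\log^Cn}\le s^*_{\rm fixed}\le m^{3/2}\log^Cn,\qquad\frac{mN_a}{\log^Cn}\le s^*_{\rm varying}\le mN_a .$$

**Proof.** See Appendix A.6. □

The bounds for varying samplers follow from known results and are included for comparison. Up to logarithms, varying the sampler multiplies the number of recoverable targets by $N_a/\sqrt m$. Equivalently, it divides the data needed for $s$ targets by $N_a/s^{1/3}$.

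## 6. Conclusions

In the far-field spotlight model, an optimal fixed sampler needs about $s^{2/3}$ samples per pulse for $s$ targets. The curvature of the Fourier arcs supplies a diversity factor $\sqrt m$ without any change of sampler. Independent measurements supply the remaining factor $N_a/\sqrt m$.

The results are asymptotic at fixed bandwidth and aperture, and we have not optimized the logarithmic powers. Theorem 3 covers QuadCS in both models, but the matching positive result for general samplers is proved only without range migration. Stripmap reception with uncompensated migration presents a general sampler with varying delays, and Theorem 3 does not address that case.

## Appendix A

### Appendix A.1

We use Theorem 1.1 of [6], which provides absolute constants $\kappa,c_0,c_1$ with the following property. Let $X_1,\dots,X_m$ be independent copies of $X\in\mathbb C^N$, whose coordinates are bounded by $b$. Let $\mathcal F\subset\{\|f\|_1\le\sqrt K\}$, $\delta<\kappa$ and

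$$m\ge c_0b^2\delta^{-2}K\log(eN)\log^2(Kb^2/\delta).$$

Then, with probability exceeding $1-2\exp(-\delta^2m/(Kb^2))$,

$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_l|\langle f,X_l\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{f\in\mathcal F}\mathbb E|\langle f,X\rangle|^2\Big).$$

Take $\mathcal F=\{\|f\|_1\le\sqrt K,\ \mathbb E|\langle f,X\rangle|^2\le1\}$. By homogeneity, the deviation for every $f$ is at most

$$2c_1\delta\big(\mathbb E|\langle f,X\rangle|^2+\|f\|_1^2/K\big). \tag{A1}$$

Apply this to the coordinates $\sqrt{|I|}\,e^{-\mathrm ik\rho}$, where $\rho\in n^{-1}\mathbb Z$ and $|\rho|\le n^{2d+8}+1$. The choice $K=m/\Lambda^4$ meets the hypothesis and gives the stated probability. Moving a general measure $P$ to this grid changes both energies in (4) by at most $C\|P\|^2/n\le C\delta\|P\|^2/K$. This proves Lemma 1.

### Appendix A.2

This part is purely geometric. The Doppler of a target is $\nabla_t(u\cdot\omega)=c_u+r_u\nabla\psi(t)$. We therefore work with points $p=(\tau,\zeta)\in\mathbb R^\nu\times\mathbb R^\nu$ and assign to $u$ the affine *track*

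$$\mathcal T_u=\{(\tau,c_u+r_u\tau):\tau\in\mathbb R^\nu\}.$$

A *cell* is a Gaussian $W(p)=\exp(-\frac12|p-p_W|_W^2)$. Here $|p|_W^2=p^T(B\otimes\mathrm{Id}_\nu)p$, and $B$ is a positive definite $2\times2$ matrix. Equivalently,

$$W(\tau,\zeta)=\exp\Big(-\frac{|\tau-\tau_W|^2}{2\alpha^2}-\frac{|\zeta-c_W-r_W\tau|^2}{2h^2}\Big), \tag{A2}$$

where $\alpha^2=(B^{-1})_{11}$, $h^{-2}=B_{22}$, $r_W=-B_{12}/B_{22}$ and $\det B=(\alpha h)^{-2}$.

Let $\lambda_u$ be the $|\cdot|_W$-distance from $p_W$ to $\mathcal T_u$, and put

$$E_u(W)=e^{-\lambda_u^2/4},\qquad F(W)=\sum_u|x_u|E_u(W).$$

**Lemma A1.** *Let $W_0=\exp(-|\tau|^2/2-|\zeta|^2/(2h_0^2))$, and let $T\ge1$ be an integer. There is a positive measure $\mathsf P$ on cells, of mass $2^{T\nu/2}$, such that*

$$W_0=\int W\,d\mathsf P,\qquad\int F(W)^2d\mathsf P\le CT^{2+\nu/2}\|x\|_1^2 .$$

*All its cells satisfy $\alpha h=2^{-T/2}h_0$, $\alpha\le1$, $h\le h_0$ and $|r_W|\le n$.*

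**Proof.** For a cell $W$, define

$$q_u=(1,r_u)B(1,r_u)^T,\qquad\gamma_u^2=\frac{q_u}{\det B},\qquad\theta_{uv}^2=\frac{(r_u-r_v)^2\det B}{q_uq_v}\le1 .$$

The number $\theta_{uv}\ge0$ is the sine of the angle between $(1,r_u)$ and $(1,r_v)$ in the metric $B$. Under the probability density proportional to $W$, the vector $\zeta-c_u-r_u\tau$ is Gaussian. Its covariance is $\gamma_u^2\mathrm{Id}_\nu$, and its mean has length $\gamma_u\lambda_u$.

*One splitting step.* Choose a target $v$ as pivot. Multiply $W$ by

$$1=\int_{\mathbb R^\nu}(2\pi\gamma_v^2)^{-\nu/2}\exp\Big(-\frac{|\zeta-r_v\tau-y|^2}{2\gamma_v^2}\Big)dy .$$

This writes $W=\int W'd\mathsf P_W(W')$, where all cells $W'$ have the matrix

$$B'=B+\gamma_v^{-2}(-r_v,1)^T(-r_v,1).$$

Since $\gamma_v^2=(-r_v,1)B^{-1}(-r_v,1)^T$, we have

$$B\preceq B'\preceq2B,\qquad\det B'=2\det B,\qquad q_u'=q_u(1+\theta_{uv}^2).$$

The integral of a cell along a track is linear in the cell, and it equals

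$$\int W(\tau,c_u+r_u\tau)\,d\tau=(2\pi/q_u)^{\nu/2}E_u(W)^2 .$$

Hence

$$\int E_u(W')^2d\mathsf P_W=(1+\theta_{uv}^2)^{\nu/2}E_u(W)^2 .$$

By Minkowski's inequality, and because $\theta_{uv}\le1$,

$$\int F(W')^2d\mathsf P_W\le F(W)^2+CF(W)\sum_u|x_u|E_u\theta_{uv}^2 .$$

Choose the first pivot $v$ that minimizes the last sum. This minimum is at most the average with weights $|x_v|E_v/F(W)$. Therefore

$$\int F(W')^2d\mathsf P_W\le F(W)^2+C\sum_{u,v}|x_u||x_v|E_uE_v\theta_{uv}^2 . \tag{A3}$$

Starting from $W_0$, split every cell in this way, and let $\mathsf P_j$ be the measure after $j$ steps. Then $\int W\,d\mathsf P_j=W_0\le1$, and all its cells have the same determinant.

*Few cells meet two tracks at a large angle.* We claim that, for all $u,v$ and $\eta>0$,

$$\int E_uE_v\mathbf 1_{\{\theta_{uv}>\eta\}}d\mathsf P_j\le C(j+1)\eta^{-\nu}. \tag{A4}$$

We may assume $r_u\ne r_v$. Use the coordinates $y_1=\zeta-c_u-r_u\tau$ and $y_2=\zeta-c_v-r_v\tau$, for which $dp=|r_u-r_v|^{-\nu}dy_1dy_2$.

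Group the cells with $\theta_{uv}>\eta$ by the conditions $\bar\gamma/2<\gamma_u\le\bar\gamma$ and $l\le\max(\lambda_u,\lambda_v)<l+1$, where $\bar\gamma$ is dyadic and $l\geq0$ is an integer. There are $O(j+1)$ values of $\bar\gamma$, since $B_0\preceq B\preceq2^jB_0$. We also have

$$\gamma_u\gamma_v=\frac{|r_u-r_v|}{\theta_{uv}\sqrt{\det B}} .$$

Thus every cell of one group has at least half of its integral in the common set

$$|y_1|\le C(l+1)\bar\gamma,\qquad|y_2|\le\frac{C(l+1)|r_u-r_v|}{\eta\bar\gamma\sqrt{\det B}} .$$

This set has volume $C(l+1)^{2\nu}\eta^{-\nu}(\det B)^{-\nu/2}$, while each cell has integral $(2\pi)^\nu(\det B)^{-\nu/2}$. Since $\int W\,d\mathsf P_j\le1$, the group has measure at most $C(l+1)^{2\nu}\eta^{-\nu}$. On the group, $E_uE_v\le e^{-l^2/4}$. Summing over groups proves (A4).

*Iteration.* Put $G_j=\int F^2d\mathsf P_j$. Split the sum in (A3) at $\theta_{uv}=T^{-1/2}$, and apply (A4). For $j<T$ this gives

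$$G_{j+1}\le(1+C/T)G_j+CT^{1+\nu/2}\|x\|_1^2 .$$

Since $G_0\le\|x\|_1^2$, the required bound holds for $\mathsf P=\mathsf P_T$.

Integrating $W_0=\int W\,d\mathsf P$ over $p$ gives the mass. The bounds on $\alpha$ and $h$ follow from $B\succeq B_0$. Finally, $r_W$ is a convex combination of $0$ and the ranges of the pivots. □

### Appendix A.3

We prove Lemma 2. Set $L=\Lambda^3$ and $\Omega=\Lambda^{12d}$. Choose $T\asymp\log n$ so that $h_0=2^{T/2}\Omega$ lies in $[n^{d+3},2n^{d+3})$, and apply Lemma A1. Its cells have $\alpha h=\Omega$.

We use a standard Fourier estimate. Suppose that $G$ is supported in a ball of radius $C\varrho$ in $\mathbb R^e$, and that its derivatives of order $l$ are bounded by $H(C/\varrho)^ll!^2$. Integrating by parts about $c\sqrt{\varrho|\xi|}$ times gives

$$\Big|\int G(t)e^{-\mathrm i\xi\cdot t}dt\Big|\le CH\varrho^ee^{-c\sqrt{\varrho|\xi|}} . \tag{A5}$$

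The derivative bounds survive multiplication by Gevrey functions at scale $\varrho$ or larger. By Cauchy's estimates, they also survive multiplication by a function that is holomorphic and bounded within complex distance $c\varrho$ of the support. Note that $e^{-c\sqrt L}$ and $e^{-c\Lambda^2}$ are negligible.

**Step 1: quadratic forms.** Fix $\beta<\beta'<1$. For $|t|,|t'|\le\beta'$, let

$$\bar\tau(t,t')=\int_0^1\nabla\psi(t'+y(t-t'))\,dy ,$$

so that $\psi(t)-\psi(t')=\bar\tau\cdot(t-t')$. For functions supported in $\{|t|\le\beta'\}$, define

$$Q_W(f,f')=\Big(\frac k{2\pi}\Big)^\nu\iiint W(\bar\tau(t,t'),\zeta)\,e^{-\mathrm ik\zeta\cdot(t-t')}f(t)\overline{f'(t')}\,d\zeta\,dt\,dt' .$$

This is linear in $W$, so $Q_{W_0}=\int Q_W\,d\mathsf P$.

Substitute $\zeta=c_W+r_W\bar\tau+\eta$ and use (A2). The weight becomes $b_1(t,t')b_2(\eta)$, where

$$b_1=e^{-|\bar\tau-\tau_W|^2/(2\alpha^2)},\qquad b_2=e^{-|\eta|^2/(2h^2)} .$$

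By the identity for $\bar\tau$, the substitution multiplies both $f$ and $f'$ by exactly $e^{-\mathrm ik(c_W\cdot t+r_W\psi(t))}$. Integrating out $\eta$ leaves the kernel $b_1(t,t')$ times a Gaussian probability density in $t-t'$, of width $1/(kh)$. In particular, $Q_W$ is bounded on $L^2$. With $b_0(t)=e^{-|\nabla\psi(t)|^2/2}$, we also obtain

$$Q_{W_0}(f,f)=\int b_0|f|^2+O\big(h_0^{-1}\|f\|_{H^1}^2\big). \tag{A6}$$

**Step 2: beams of one cell.** Fix a real Gevrey function $g$ supported in the unit ball, with $\|g\|_2=1$. Put

$$\sigma=\alpha/\sqrt\Omega=\sqrt\Omega/h,\qquad g_\sigma=\sigma^{-\nu/2}g(\cdot/\sigma).$$

Then $h_0^{-1}\le\sigma\le\Omega^{-1/2}$. For $|t_0|\le\beta+\sigma$ and $\xi\in\mathbb R^\nu$, define

$$w=(c_W+\xi,r_W),\qquad p=\big(\nabla\psi(t_0),\,c_W+\xi+r_W\nabla\psi(t_0)\big),$$

$$\phi_p(t)=g_\sigma(t-t_0)e^{\mathrm ik\,w\cdot\omega(t)} .$$

Write $d\mathsf m=(k/2\pi)^\nu dt_0\,d\xi$. For $f$ supported in $\{|t|\le\beta\}$, Fourier inversion gives

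$$f=\int\langle f,\phi_p\rangle\phi_p\,d\mathsf m,\qquad\|f\|_2^2=\int|\langle f,\phi_p\rangle|^2d\mathsf m .$$

Let $\mathcal S_W=\int W(p)|\langle f,\phi_p\rangle|^2d\mathsf m$. We claim that

$$|Q_W(f,f)-\mathcal S_W|\le C\Lambda^{-2}\mathcal S_W+(\text{negligible})\|f\|_2^2 . \tag{A7}$$

The difference is the quadratic form in the coefficients $\langle f,\phi_p\rangle$ with kernel

$$\mathcal E(p,p')=Q_W(\phi_p,\phi_{p'})-W(p)\langle\phi_p,\phi_{p'}\rangle .$$

By Step 1,

$$Q_W(\phi_p,\phi_{p'})=\Big(\frac k{2\pi}\Big)^\nu\!\iiint b_1b_2\,g_\sigma(t-t_0)g_\sigma(t'-t_0')\,e^{-\mathrm ik[(\eta-\xi)\cdot t+(\xi'-\eta)\cdot t']}dt\,dt'd\eta . \tag{A8}$$

Replacing $b_1b_2$ by $1$ gives $\langle\phi_p,\phi_{p'}\rangle$. Since $\sigma\le\alpha$, the holomorphic extension of $b_1$ is bounded within distance $\sigma$ of the real support. Applying (A5) in $(t,t')$ therefore shows two things. First,

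$$|\mathcal E(p,p')|\le Ce^{-c\sqrt{\sigma|\xi-\xi'|}} . \tag{A9}$$

Second, both integrals may be restricted to $|\eta-\xi|\le L/\sigma$ with negligible error.

If $|t_0-t_0'|>3\sigma$, then $\langle\phi_p,\phi_{p'}\rangle=0$, and the Gaussian kernel of Step 1 gives $|\mathcal E|\le C\Omega^{\nu/2}e^{-c\Omega}$. If $|\xi-\xi'|>L/\sigma$, then (A9) is negligible.

For the remaining pairs, the restricted integral (A8) evaluates $W$ only at points within $|\cdot|_W$-distance $CL/\sqrt\Omega$ of $p$. The point $p'$ also lies within this distance. If $|p-p_W|_W>\Lambda$, both terms of $\mathcal E$ are negligible. Otherwise $W(p')\asymp W(p)$ and

$$b_1b_2=W(p)\big(1+O(\Lambda L/\sqrt\Omega)\big).$$

The rest of the restricted integrand has absolute integral at most $CL^\nu$. Up to a negligible term, we conclude that

$$|\mathcal E(p,p')|\le C\Lambda L^{\nu+1}\Omega^{-1/2}\sqrt{W(p)W(p')} .$$

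For fixed $p$ or $p'$, these pairs occupy $\mathsf m$-measure at most $CL^\nu$. Schur's test bounds their contribution by

$$C\Lambda L^{2\nu+1}\Omega^{-1/2}\mathcal S_W=C\Lambda^{-2}\mathcal S_W .$$

The leftover kernel is negligible and also obeys (A9). Taking the geometric mean of these two bounds, and using $\sigma\ge n^{-C}$, shows that its Schur norm is negligible. This proves (A7).

**Step 3: the beam measure.** Index the beams by $\iota=(W,t_0,\xi)$. Let $w_\iota=w$, $\chi_\iota=b_0^{-1/2}g_\sigma(\cdot-t_0)$, and

$$d\mathsf M=(2\pi)^{-\nu}W(p)\,\mathbf 1_{\{|p-p_W|_W\le\Lambda\}}\,dt_0\,d\xi\,d\mathsf P(W).$$

The Hessian of $\psi$ is at most $-\mathrm{Id}$, so $|\nabla\psi(t)-\nabla\psi(t')|\ge|t-t'|$. Hence the allowed pairs $(t_0,\xi)$ for each cell have volume at most $C(\Lambda^2\Omega)^\nu$, and $\mathsf M$ has mass at most $n^C$.

The omitted beams have negligible $W(p)$. Apply (A7) to $b_0^{-1/2}f$, integrate against $\mathsf P$, and use (A6). This proves (i).

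**Step 4: range profiles.** Fix a beam and a target, and write $w=(c_w,r_W)$. Put

$$\Delta=|r_u-r_W|,\qquad\varrho=\min(\sigma,\Delta^{-1/2}),\qquad V(t)=c_u-c_w+(r_u-r_W)\nabla\psi(t).$$

Split the integral

$$\langle a\,e^{\mathrm ik\,u\cdot\omega},\varphi_\iota^k\rangle=\int a\chi_\iota\,e^{\mathrm ik(u-w)\cdot\omega}dt$$

by a Gevrey partition of unity at scale $\varrho$, with centers $t_1\in\varrho\mathbb Z^\nu$. On each piece, the phase is affine with gradient $kV(t_1)$, plus a holomorphic remainder of size $O(\Delta\varrho^2)=O(1)$. By (A5), the pieces with $|V(t_1)|>L/\varrho$ have negligible sum.

Retain the other pieces. Let $\mu_{\iota,u}$ be the image of their total amplitude under the map $t\mapsto(u-w)\cdot\omega(t)$. This measure does not depend on $k$, and it is supported in $|\rho|\le|u-w|$.

At most $CL^\nu$ pieces are retained. This is clear if $\varrho=\sigma$. Otherwise, two retained centers satisfy $\Delta|t_1-t_1'|\le2L/\varrho$, so they are within $2L\varrho$ of each other. Consequently

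$$\|\mu_{\iota,u}\|\le CL^\nu\varrho^\nu\sigma^{-\nu/2}\le CL^\nu\varrho^{\nu/2}.$$

If some piece is retained, then

$$1+|u-w|\le1+|V(t_1)|+C\Delta\le CL\varrho^{-2}\le n^{2d+7}.$$

These two estimates prove (ii).

A retained piece also forces $\mathcal T_u$ to pass near $p$. The squared $|\cdot|_W$-distance from $p$ to the point of $\mathcal T_u$ with first coordinate $\tau$ is

$$\frac{|\tau-\nabla\psi(t_0)|^2}{\alpha^2}+\frac{|c_u-c_w+(r_u-r_W)\tau|^2}{h^2}.$$

If $\varrho=\sigma$, take $\tau=\nabla\psi(t_1)$. Otherwise take $\tau=\nabla\psi(t_1)-V(t_1)/(r_u-r_W)$, which makes the second term vanish. In both cases the distance is at most $CL/\sqrt\Omega$.

Since $|p-p_W|_W\le\Lambda$, it follows that $\lambda_u^2\le|p-p_W|_W^2+C$. In other words, $W(p)^{1/2}\le CE_u(W)$. The integral in (iii) is therefore at most

$$C(\Lambda^2\Omega)^\nu\int F(W)^2d\mathsf P\le\Lambda^C\|x\|_1^2 .$$

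This completes the proof of Lemma 2.

### Appendix A.4

*Proof of Theorem 1.* It suffices to prove (6) for small $\delta$, with $C\delta$ in its first term, and then rescale $\delta$. Both energies are at most $C\|x\|_1^2$. We may therefore assume that $m$ exceeds any fixed power of $\Lambda$. Then Lemmas 1 and 2 apply, and $K=m/\Lambda^4\ge\Lambda^3$.

Work on the event (4), and fix any scene. For each beam let

$$z_\iota(k)=k^{\nu/2}\langle Y_x(k,\cdot),\varphi_\iota^k\rangle,\qquad R_\iota=\sum_{u:\,|u-w_\iota|>K}|x_u|\,\|\mu_{\iota,u}\| .$$

Parts (ii) and (iii) of Lemma 2 give

$$\int R_\iota^2\,d\mathsf M\le\Lambda^CK^{-\nu/2}\|x\|_1^2 . \tag{A10}$$

Define $\vartheta$ by $\hat\vartheta(k)=k^{\nu/2}S(k)$ on $I$ and $\hat\vartheta=0$ elsewhere. By (A5), $|\vartheta(\rho)|\le Ce^{-c\sqrt{|\rho|}}$. The range profile

$$P_\iota=\vartheta*\sum_ux_u\mu_{\iota,u}$$

has Fourier transform supported in $I$. In the next estimates we omit negligible multiples of $\|x\|_1$ or $\|x\|_1^2$. They remain negligible after integration, because $\mathsf M$ has polynomial mass.

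By (ii), $\hat P_\iota=z_\iota$ on $I$. On $[-2K,2K]$, estimate the $L^1$ norm of $P_\iota$ by Cauchy–Schwarz and Plancherel. Outside this interval, the targets with $|u-w_\iota|\le K$ contribute negligibly, and the others contribute at most $CR_\iota$. Thus

$$\|P_\iota\|^2\le CK\|z_\iota\|_{L^2(I)}^2+CR_\iota^2 .$$

The mass of $P_\iota$ outside $[-n^{2d+8},n^{2d+8}]$ is negligible, so (4) yields

$$\Big|\|\Phi z_\iota\|_2^2-\|z_\iota\|_{L^2(I)}^2\Big|\le C\delta\|z_\iota\|_{L^2(I)}^2+CR_\iota^2/K . \tag{A11}$$

Apply (i) to $f=Y_x(k,\cdot)$, which has $\|f\|_{H^1}\le Cn\|x\|_1$. Integrating over $k\in I$ gives

$$\int\|z_\iota\|_{L^2(I)}^2d\mathsf M=(1+O(\Lambda^{-1}))\|Dx\|^2+O(n^{-d-1}\|x\|_1^2).$$

Summing over $k_1,\dots,k_m$ instead gives

$$\int\|\Phi z_\iota\|_2^2\,d\mathsf M=(1+O(\Lambda^{-1}))\|Ax\|^2+O(n^{-d-1}\|x\|_1^2).$$

Now integrate (A11) and use (A10). Since $\Lambda^{-1}\le\delta$ and $1+\nu/2=(d+1)/2$, we obtain (6). □

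*Proof of Corollary 1.* For separated targets, the large sieve inequality gives $\|Dx\|\le C\|x\|_2$. Together with $\|x\|_1^2\le s\|x\|_2^2$, this proves (a).

For (b), put $e=x^\#-x$. By (6), (G1) and the bound on $s$,

$$\|e\|_2\le C\|Ae\|+\frac{\|e\|_1}{4\sqrt s} .$$

Feasibility gives $\|Ae\|\le2\epsilon$. Minimality gives $\|e\|_1\le2\sqrt s\|e\|_2+2\sigma_s(x)_1$. Substituting these bounds proves (7). □

### Appendix A.5

We prove Theorem 2. The columns of $\Psi$ have bounded norm, so we may again assume that $K$ exceeds any fixed power of $\Lambda$.

Split a vector $z$ into blocks $z^{(j)}$ of $\lfloor K/2\rfloor$ entries, in order of decreasing magnitude. Then

$$\sum_j\|z^{(j)}\|_2\le\|z\|_2+C\|z\|_1/\sqrt K .$$

Applying the RIP to each pair of blocks gives

$$\big|\|\Psi z\|_2^2-\|z\|_2^2\big|\le C\delta\big(\|z\|_2^2+\|z\|_1^2/K\big).$$

Take $z_\iota=k_0^{\nu/2}\big(\langle Z_{x,r},\varphi_\iota^{k_0}\rangle\big)_r$. At most $CK$ range bins lie within $K$ of the range of $w_\iota$. Every target in the other bins has $|u-w_\iota|>K$. Hence, up to a negligible multiple of $\|x\|_1$,

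$$\|z_\iota\|_1\le C\sqrt K\|z_\iota\|_2+CR_\iota .$$

Thus (A11) holds with $\Psi$ in place of $\Phi$ and $\ell_2$ norms throughout.

Apply Lemma 2(i) to each coordinate of $Z_x$ and of $\Psi Z_x$. Both vector functions have $H^1$ norm at most $Cn\|x\|_1$. Integration against $\mathsf M$ and (A10) finish the proof. □

### Appendix A.6

*Proof of Theorem 3.* Let $R$ be an integer to be chosen, and put $H=\lceil\sqrt R\rceil$. Let $b$ be the $J$-fold convolution of the uniform distribution on $\{0,\dots,H-1\}$. It is supported on at most $JH$ points, so $\|b\|_2^2\ge1/(JH)$. Moreover,

$$|\hat b(\theta)|\le\Big(\frac{\pi}{H\operatorname{dist}(\theta,2\pi\mathbb Z)}\Big)^J. \tag{A12}$$

For $0\le l<R$ and $\mathbf j\in\mathbb Z^\nu$, place the amplitude $z_l\,b_{j_1}\cdots b_{j_\nu}$ at the point $(\ell_c\mathbf j,\ell_rl)$.

Suppose first that $C_1/H\le|t|\le\beta$, with $C_1$ and $H$ large. By (G2), some coordinate of $k\ell_ct$ is at distance at least $\pi e^2/H$ from $2\pi\mathbb Z$. Then (A12) gives

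$$|Y_x(k,t)|\le Ce^{-2J}\|z\|_1 .$$

Suppose next that $|t|\le C_1/H$. Write the phase factor of each target as

$$e^{\mathrm ik\ell_rl}\exp\big(\mathrm ik[\ell_rl(\psi(t)-1)+\ell_c\mathbf j\cdot t]\big).$$

The exponent in the second factor has modulus at most $C_2J$, where $C_2$ does not depend on $R$. Its Taylor polynomial of degree $N=\lceil C_3J\rceil$ therefore has error at most $e^{-2J}$. This polynomial has degree at most $N$ in each of $k$ and $l$.

Take $R=m(N+1)^2+1$. Then some $z\ne0$ solves the $R-1$ linear equations

$$\Phi\Big[S(k)\,k^{i}\sum_lz_l\,l^{i'}e^{\mathrm ik\ell_rl}\Big]=0,\qquad0\le i,i'\le N .$$

For this $z$, the sampler annihilates the Taylor part of the echo. Combining both cases gives

$$\sup_t\|\Phi Y_x(\cdot,t)\|_2\le Ce^{-2J}\|\Phi\|\,\|z\|_1 .$$

Since $\|x\|_2=\|z\|_2\|b\|_2^\nu$, we have $\|z\|_1\le\sqrt R(JH)^{\nu/2}\|x\|_2$. The hypothesis on $J$ now gives the claimed bound on the measurements. The scene has at most $R(JH)^\nu\le CJ^{2d}m^{(d+1)/2}$ targets, and its radius is at most $CJ^2m$.

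It remains to bound $\|Dx\|$ from below. Change variables to $k\omega(t)$. By (G2), the region where $|Sa|\ge c$ contains a box. This box is the product of a fixed neighborhood of zero in cross-range frequency and an interval of length $2\pi/\ell_r$ in range frequency. The interval covers a full period of the Fourier series of $z$. By (A12), the neighborhood carries at least half of the $L^2$ mass of each factor $\hat b$ over a period. Hence $\|Dx\|\ge c\|x\|_2$, and we normalize $x$.

For the model (5), freeze $k=k_0$ and impose $\Psi\big(z_l\,l^{i'}e^{\mathrm ik_0\ell_rl}\big)_l=0$ for $0\le i'\le N$. The same estimates apply. □

*Proof of Corollary 2.* The lower bound for fixed samplers is Corollary 1(b). For the upper bound, take $J=\lceil C\log n\rceil$ in Theorem 3. Zero data are then consistent, at noise level $C/n$, with both the zero scene and a unit-norm scene of at most $m^{3/2}\log^Cn$ targets. No decoder can satisfy (7) for both.

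For varying samplers, draw $\lfloor mN_a/2\rfloor$ pairs (pulse, frequency) independently and uniformly. By Chernoff's bound, with high probability no pulse receives more than $m$ samples. Apply (A1) to the corresponding rows on the scene grid, and use (G1) and Section 2.2. This gives

$$\|e\|_2\le C\|Ae\|+\frac{\log^Cn}{\sqrt{mN_a}}\|e\|_1$$

for all $e$ on the grid, and (7) follows as in Appendix A.4. Finally, any $mN_a+1$ columns of the sensing matrix are linearly dependent, which proves the last upper bound. □
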